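# Private Aggregation of Trajectories Is Hard to Approximate, Assuming Quasi-Polynomially Secure One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ users holds an $m$-point trajectory within Fréchet distance $1$ of a common route, and we wish to release a trajectory near that route. Without privacy, any input will do. With differential privacy and exponential time, constant error is possible. We prove that, if one-way functions secure against quasi-polynomial-size circuits exist, no quasi-polynomial-time $(\epsilon,\delta)$-differentially private algorithm guarantees error $(\log m)^{1/4-\gamma}$, for any $\gamma>0$. This holds on a line, for any quasi-polynomial number of users, with $\epsilon\le\operatorname{polylog} m$ and $\delta\le1/(8n)$. The same factor is out of reach for the Fréchet 1-median, which has a trivial non-private 2-approximation. The bound is tight up to the exponent: on a domain of polynomial size, error $O(\log m)$ is achievable in polynomial time with $\operatorname{poly}(m)/\epsilon$ users.

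**Keywords:** trajectories, Fréchet distance, differential privacy, hardness of approximation

## 1 Introduction

People who follow the same route record different sequences of points, because they move at different speeds. The Fréchet distance disregards these differences, and under it an approximate aggregate is easy to find: one can return any one of the trajectories. Differential privacy (DP) [5, 6] forbids this solution.

Ghazi, Kamal, Kumar, Manurangsi, and Zhang [9] initiated the study of private trajectory aggregation. Their algorithm is efficient, and its error is within a constant factor of the natural noise scale. Its analysis assumes that users are *synchronized*, so that the $j$th points of all trajectories can be averaged. They single out this assumption as the hardest to motivate, and suggest resampling as a way to meet it. They also observe that non-private clustering algorithms start from input curves, and they ask for DP algorithms with guarantees for clustering objectives.

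For Euclidean $k$-median and $k$-means, privacy costs essentially nothing in the polynomial-time approximation ratio [10]. One might expect the same for trajectories, given enough users. We show that, under a standard cryptographic assumption, this fails by an unbounded factor, even for a single cluster on a line.

### 1.1 Our Contributions

Suppose that all inputs are within Fréchet distance $1$ of an unknown $m$-point route in $[-m,m]^2$. The table gives the best achievable distance between the output and that route.

| Algorithms | Users | Error |
|---|---|---|
| Non-private | $1$ | at most $1$ |
| DP, exponential time | $O(m\log m/\epsilon)$ | at most $3$ (Observation 6) |
| DP, polynomial time | $\operatorname{poly}(m)/\epsilon$ | $O(\log m)$ (Theorem 7) |
| DP, quasi-polynomial time | any quasi-polynomial number | **more than $(\log m)^{1/4-\gamma}$** (Theorem 8) |

The last row is our main result. It assumes quasi-polynomially secure one-way functions, $\epsilon\le\operatorname{polylog}m$, and $\delta\le1/(8n)$. Under the same conditions, efficient private algorithms cannot approximate the Fréchet 1-median within this factor, even with additive error $\operatorname{poly}(m)\cdot n^{1-\gamma}$ (Corollary 9). Nor can any efficient resampling rule synchronize all such inputs (Section 4.6). These results are asymptotic and concern worst-case inputs.

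They follow from an unconditional statement about the Fréchet distance (Theorem 10). The witnesses of an NP instance can be encoded as trajectories of quasi-polynomial length so that all encodings are within distance $1$ of each other, yet *every* trajectory within polylogarithmic distance of an encoding reveals a witness.

### 1.2 Related Work

We know of no earlier computational lower bound for private trajectory aggregation. The exact Fréchet 1-median is NP-hard [3], but non-private hardness cannot exceed the factor $2$. Private Euclidean averaging has efficient constant-factor algorithms [17]. The matching lower bounds [14] use fingerprinting and vanish once there are enough users.

The use of digital signatures against efficient private algorithms is due to Dwork et al. [7]. Ullman and Vadhan [18] combined it with PCPs to rule out synthetic data for simple queries. Closest to us, Ghazi et al. [8] deduced that private $3$-means coresets in $\ell_\infty$ are hard within some constant factor. Those results require the output to preserve many statistics. We require only one curve that is loosely close to the data. The last step of our proof follows [7, 18]; the contribution is the encoding.

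One component of the encoding checks short lists of hash values with a monotone formula. This is in the tradition of gap reductions for monotone satisfiability [4]. In particular, Lin and Zheng [12] also combine zero-sum vectors, list recovery, and linear hashing. Our formula uses Savitch's recursion [16] and the expanders of [11]. The doubling scheme in Theorem 7 resembles the one used for exact substrings in [2].

### 1.3 Organization

Section 2 collects definitions and tools. Section 3 gives the two upper bounds, and Section 4 proves the lower bound. Section 5 lists open questions. Two routine proofs appear in the Appendix.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$. Quasi-polynomial in $m$ means at most $2^{(\log m)^{O(1)}}$.

### 2.1 Differential Privacy

**Definition 1** ([5, 6]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for every set $S$ and all datasets $X,X'$ that differ by adding or removing one user. It is $\epsilon$-DP if $\delta=0$.

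### 2.2 Trajectories and Curves

A *trajectory* is a finite sequence of points with rational coordinates, viewed as a polygonal curve. The *Fréchet distance* $F(\mathbf p,\mathbf p')$ is the infimum of $\max_t\|\mathbf p(t)-\mathbf p'(t)\|$ over continuous, monotone parameterizations of the two curves on a common interval. It satisfies the triangle inequality and can be compared with a threshold in polynomial time [1]. For concatenations, $F(\mathbf g\mathbf g',\mathbf h\mathbf h')\le\max\{F(\mathbf g,\mathbf h),F(\mathbf g',\mathbf h')\}$.

### 2.3 Private Trajectory Aggregation

Inputs are $m$-point trajectories in $[-m,m]^2$ with $O(\log m)$-bit coordinates, where $m\ge2$. Outputs may have any number of points.

**Definition 2.** An algorithm has *ratio $\alpha$ with $n$ users* if the following holds. Whenever all inputs $\mathbf p^1,\dots,\mathbf p^n$ are within distance $1$ of an $m$-point trajectory $\mathbf p^*$ in $[-m,m]^2$, the output $\hat{\mathbf p}$ satisfies $F(\hat{\mathbf p},\mathbf p^*)\le\alpha$ with probability at least $1/2$.

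### 2.4 Signatures and Zero-Sum Instances

**Assumption 3.** There is a polynomial-time signature scheme for $\lambda$-bit messages with the following property. For every constant $c$ and all large $\lambda$, no circuit of size $2^{(\log\lambda)^c}$ with access to a signing oracle signs a new message with probability $2^{-(\log\lambda)^c}$ or more.

Assumption 3 follows from one-way functions with the same level of security, since Rompel's reduction [15] has polynomial loss.

A *zero-sum instance* of size $N$, a power of two, consists of sets $A_1,\dots,A_N\subseteq\mathbb F_2^N$ of size at most $8$. A *witness* is a choice $w\in A_1\times\dots\times A_N$ with $\sum_i w_i=0$.

**Lemma 4.** *A Boolean circuit can be converted in polynomial time to a zero-sum instance of any sufficiently large polynomial size. Satisfying inputs can be converted to witnesses, and witnesses to satisfying inputs, in polynomial time.*

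### 2.5 Linear Hashing

Let $N$ be a sufficiently large power of two and let $k\in[N]$. Set
$$\nu=\log N,\qquad q=N^3,\qquad \mu=36k\nu^2,\qquad \Sigma=\mathbb F_2^\mu .$$
We call the elements of $[q]$ *keys*.

**Lemma 5.** *There are polynomial-time $\mathbb F_2$-linear maps $H_\kappa:\mathbb F_2^N\to\Sigma$, for $\kappa\in[q]$, such that:*

1. *For any lists $L_\kappa\subseteq\Sigma$ of size at most $\ell\le N^{12k-6}$, at most $4\ell$ vectors $v$ satisfy $H_\kappa(v)\in L_\kappa$ for more than $q/2$ keys.*
2. *If $v\ne0$, then $H_\kappa(v)=0$ for at most $q/2$ keys.*

## 3 Algorithms

The two algorithms here show that our lower bound is purely computational and is tight up to the exponent.

### 3.1 Baseline: Exponential Time

**Observation 6.** *There is an $\epsilon$-DP algorithm with ratio $3$ for every $n\ge Cm\log m/\epsilon$, where $C$ is an absolute constant.*

*Proof of Observation 6.* Run the exponential mechanism [13] on the $(2m+1)^{2m}$ trajectories with $m$ integer points. The score of a trajectory is the number of inputs within distance $2$ of it. Rounding $\mathbf p^*$ gives score $n$, so the output has positive score with probability at least $1/2$. ∎

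### 3.2 Improvement: Polynomial Time

Let $M$ be the least power of two with $M\ge2m^2$. Each user subdivides its edges into pieces of length at most $1$. A *stretch* of a trajectory is a contiguous subsequence of its points. A *vote passes* if the number of users in favor, minus the number against, plus Laplace noise of scale $M^5/\epsilon$, is positive.

> **Fig. 1.** Algorithm Doubling.
>
> 1. Let $\mathcal D_0$ consist of the integer points of $[-m,m]^2$.
> 2. For $j=1,\dots,\log M$, set $\theta=16(j-1)$ and $\mathcal D_j=\emptyset$. Then, for each concatenation $\mathbf g$ of two members of $\mathcal D_{j-1}$:
>    - A user favors $\mathbf g$ if it has a stretch within $\theta+4$ of $\mathbf g$ and farther than $\theta+12$ from every current member of $\mathcal D_j$.
>    - If the vote passes, add $\mathbf g$ to $\mathcal D_j$. Abort if $|\mathcal D_j|>M^2$.
> 3. For each $\mathbf g\in\mathcal D_{\log M}$, vote on whether $F(\mathbf p^i,\mathbf g)\le16\log M+2$. Return the first $\mathbf g$ that passes.

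**Theorem 7.** *Doubling is $\epsilon$-DP, runs in polynomial time, and has ratio $16\log M+3$ whenever $n\ge M^5\ln(2M^5)/\epsilon$.*

*Proof of Theorem 7.* There are at most $M^5$ votes, each of sensitivity $1$, which gives privacy and the running time. With probability at least $1/2$, every noise term is less than $n$ in absolute value. Then unanimous votes pass, and every passing vote has a supporter.

Split each edge of $\mathbf p^*$ into $2m$ equal parts, round to integer points, and repeat the last point as needed. This gives an $M$-point trajectory $\mathbf c$ with edges of length at most $\sqrt2$, within distance $2$ of every input. Hence each stretch of $\mathbf c$ is within $4$ of a stretch of any given user, and conversely.

If $\mathbf g$ is added to $\mathcal D_j$, some stretch of $\mathbf c$ is within $\theta+8$ of $\mathbf g$ and of no earlier member. There are at most $M^2$ stretches, so the algorithm does not abort.

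We show by induction that each dyadic block of $2^j$ points of $\mathbf c$ is within $16j$ of a member of $\mathcal D_j$. This is clear for $j=0$. For $j\ge1$, the block is within $\theta$ of some candidate $\mathbf g$. If $\mathbf g$ is rejected, some user opposed it. That user's stretch corresponding to the block is within $\theta+4$ of $\mathbf g$, and therefore within $\theta+12$ of a member of $\mathcal D_j$. So the block is within $\theta+16$ of that member.

Thus some final vote is unanimous, and the output is within $16\log M+2$ of an input. ∎

## 4 Hardness Analysis

### 4.1 Main Statements

**Theorem 8.** *Suppose that Assumption 3 holds. Let $\gamma>0$, let $n=n(m)$ be quasi-polynomial, let $\epsilon\le(\log m)^{O(1)}$, and let $\delta\le1/(8n)$. No quasi-polynomial-time $(\epsilon,\delta)$-DP algorithm has ratio $(\log m)^{1/4-\gamma}$ with $n$ users for all large $m$.*

*This remains true if the inputs lie in the segment $[-\log m,\log m]\times\{0\}$, and if the algorithm may output a list of trajectories of which only one need be accurate.*

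Let $\mathrm{OPT}$ be the minimum of $\sum_iF(\mathbf p^i,\mathbf g)$ over $m$-point trajectories $\mathbf g$. By the triangle inequality, the best input has cost at most $2\,\mathrm{OPT}$.

**Corollary 9.** *Suppose that Assumption 3 holds, and fix $c,\gamma,\epsilon>0$. No $(\epsilon,1/(8n))$-DP algorithm with running time quasi-polynomial in $mn$ outputs, on every dataset and with probability at least $1/2$, a set $\mathcal G$ of trajectories with*
$$\sum_{i\in[n]}\min_{\mathbf g\in\mathcal G}F(\mathbf p^i,\mathbf g)\le(\log m)^{1/4-\gamma}\cdot\mathrm{OPT}+m^cn^{1-\gamma}.$$

Both statements rest on the following encoding.

**Theorem 10.** *Let $N$ be a sufficiently large power of two, and let $\alpha$ be a positive integer with $3\alpha+3\le N$. There are $m=2^{\Theta(\alpha^4\log^5N)}$ and algorithms* Enc *and* Dec *with the following properties. Both are given a zero-sum instance of size $N$ and a common random string, and run in time polynomial in $m$ and their input size.*

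1. *For each witness $w$, $\mathrm{Enc}(w)$ is an $m$-point trajectory in $[-\log m,\log m]\times\{0\}$ with $O(\log m)$-bit coordinates.*
2. *$F(\mathrm{Enc}(w),\mathrm{Enc}(w'))\le1$ for all witnesses $w,w'$.*
3. *With probability at least $1-2^{-N}$ over the string, the following holds for all witnesses $w$ and all trajectories $\hat{\mathbf p}$: if $F(\hat{\mathbf p},\mathrm{Enc}(w))\le\alpha$, then $\mathrm{Dec}(\hat{\mathbf p})$ is a witness.*

#### 4.1.1 Proof Overview

We first work with labeled trees in which the children of certain nodes may be rotated at no cost.

In Section 4.2 we build a *ladder*: a long increasing chain of families of Boolean trees. The two end families are public, and the inner ones are built from witnesses. Any tree lying between the two ends reveals a witness. To lengthen a ladder, we use its lowest family as an alphabet in which to write down hashes of a witness.

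In Section 4.3 we substitute ladders into one another, turning order into distance. Consecutive families stay at distance $1$. A tree that reveals no witness, however, is pushed one unit farther from an end family by each substitution.

In Section 4.4 we realize rotations by changes of speed. A periodic curve that fades in and out slowly is close in Fréchet distance to its own phase shifts.

#### 4.1.2 Additional Notation and Conventions

A *shape* is a leaf, a *tuple* $(\sigma_1,\dots,\sigma_V)$ of shapes, or a *cycle* $[\sigma,\dots,\sigma]$ of $V$ copies of one shape. We write $|\sigma|$ for the number of leaves. A *tree* is a shape with real labels on its leaves.

An *alignment* rotates the children of each cycle node, independently at each node. For trees of the same shape, $d(x,x')$ is the minimum over alignments of the largest difference between corresponding labels. For Boolean trees, $Y\preceq Y'$ means that some alignment makes $Y\le Y'$ at every leaf. Alignments form a group, so $d$ satisfies the triangle inequality and $\preceq$ is transitive. Recursion on the shape decides $\preceq$, and finds an alignment, in polynomial time. We write $\mathbf 0$ and $\mathbf 1$ for constant trees.

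Fix an instance that has a witness. Let $k=3\alpha+3$, and use the parameters of Section 2.5. Put $\Lambda=k^4\nu^5$ and $s=c_0\Lambda$, for a large absolute integer constant $c_0$. Through Section 4.3, *efficient* means time $2^{O(\Lambda)}$.

The letter $I$ ranges over the $2N-1$ dyadic intervals of $[N]$. The halves of $I$ are $I_0,I_1$, and $w_I=\sum_{i\in I}w_i$.

### 4.2 Ladders

**Definition 11.** A *ladder* of length $h$ and list size $\ell$ consists of a shape $\sigma$ and families $\mathcal F_0,\dots,\mathcal F_h$ of Boolean trees of that shape:

- $\mathcal F_0$ consists of *lower tests* $T_z$, for $z\in\Sigma$;
- $\mathcal F_h$ consists of *upper tests* $U_b$, for $b\in\{0,1\}^s$;
- for $0<a<h$, $\mathcal F_a$ consists of *rungs* $f_a(w)$, one for each witness $w$.

The tests are efficiently computable without a witness, and $f_a(w)$ is efficiently computable from $w$. A Boolean tree $Y$ is *wide* if $T_z\preceq Y$ for more than $\ell$ indices $z$. It is *trapped* if it is wide and $Y\preceq U_b$ for more than $|\sigma|$ indices $b$. We require:

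- **(Order)** $Y\preceq Y'$ for all $Y\in\mathcal F_a$ and $Y'\in\mathcal F_{a+1}$.
- **(Extraction)** A witness can be computed efficiently from any trapped tree.

We first describe what the lower tests will check. A *table* of list size $\ell$ assigns a list $L_{I,\kappa}\subseteq\Sigma$ of size at most $\ell$ to each interval $I$ and key $\kappa$. A set $J$ of keys *accepts* the table if some $w\in\prod_iA_i$, not necessarily a witness, satisfies
$$H_\kappa(w_{[N]})=0\quad\text{and}\quad H_\kappa(w_I)\in L_{I,\kappa}\qquad\text{for all }\kappa\in J\text{ and all }I.$$

The common random string consists of independent, uniformly random sets $J_z\subseteq[q]$ of size $2\mu$, one for each $z\in\Sigma$.

**Lemma 12.** *With probability at least $1-2^{-N}$, the following holds for each $\ell\in\{1,N^6,N^{12},\dots,N^{12k-6}\}$. From any table of list size $\ell$ that is accepted by $J_z$ for more than $N^6\ell$ indices $z$, a witness can be computed efficiently.*

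*Proof of Lemma 12.* Call $v$ *popular at $I$* if $H_\kappa(v)\in L_{I,\kappa}$ for more than $q/2$ keys. Working upward, define $C_{\{i\}}=A_i$ and $C_I=S_{I_0}+S_{I_1}$, where $S_I$ is the set of members of $C_I$ that are popular at $I$. By Lemma 5, $|S_I|\le4\ell$, so $|C_I|\le16\ell^2$. These sets are efficiently computable. If $0\in S_{[N]}$, tracing back the sums gives a witness. Call the table *bad* otherwise.

Fix a bad table, and suppose that $J$ accepts it by means of $w$. There are two cases.

- Some $w_I$ is not popular at $I$. For a minimal such $I$ we have $w_I\in C_I$, and $J\subseteq\{\kappa:H_\kappa(w_I)\in L_{I,\kappa}\}$.
- Every $w_I$ is popular at $I$. Then $w_{[N]}\in S_{[N]}$ is nonzero, and $J\subseteq\{\kappa:H_\kappa(w_{[N]})=0\}$.

So $J$ lies in one of at most $32N\ell^2\le2^\mu$ sets that depend only on the table and the instance. Each has size at most $q/2$, by the definition of popularity or by Lemma 5. A random $J$ therefore accepts with probability at most $2^\mu\cdot2^{-2\mu}=1/|\Sigma|$.

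Put $\ell'=N^6\ell$. The probability that more than $\ell'$ of the $|\Sigma|$ sets $J_z$ accept is at most $1/(\ell'+1)!\le2^{-\ell'}$. The number of tables is at most $(2^\mu+1)^{2Nq\ell}\le2^{4Nq\mu\ell}\le2^{\ell'/2}$, since $8\mu\le N^2$. A union bound over tables and over $\ell$ finishes the proof. ∎

From now on, we assume that the event in Lemma 12 holds. It is used only for extraction.

**Lemma 13.** *For each $h\in[2k]$, there is a ladder of length $h$ and list size $N^{6(h-1)}$. Its shape $\sigma_h$ has height $O(k\nu)$ and satisfies $\log|\sigma_h|=O(k^3\nu^5+\log s)$.*

*Proof of Lemma 13.* We use induction on $h$.

**Base case.** Consider the following cycles of two pairs of bits:
$$t_0=[11,00],\qquad t_1=[10,01],\qquad u_0=[11,10],\qquad u_1=[11,01].$$
Each of $t_0,t_1$ lies below each of $u_0,u_1$, but no tree lies above both $t_0,t_1$ and below both $u_0,u_1$. Indeed, a tree below $u_0$ has at most one $1$ in a second position, and a tree below $u_1$ has at most one $1$ in a first position. A tree with at most two $1$s cannot lie above both $t_0$ and $t_1$.

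Let $\sigma_1$ be a tuple of such cycles indexed by $(i,j)\in[\mu]\times[s]$. In position $(i,j)$, let $T_z$ have $t_{z_i}$ and let $U_b$ have $u_{b_j}$. Order holds. No tree lies above $T_z,T_{z'}$ and below $U_b,U_{b'}$ with $z\neq z'$ and $b\ne b'$, as we see from a position with $z_i\ne z'_i$ and $b_j\ne b'_j$. So no tree is trapped.

**Inductive step.** Take a ladder of length $h<2k$, with shape $\sigma$ and list size $\ell$. All cycles introduced below have $V=|\Sigma|^{2\mu}$ children.

Let $Z=(Z_{I,\kappa})$ be an array of Boolean trees of shape $\sigma$, and let $Z_I$ be the tuple $(Z_{I,\kappa})_{\kappa\in[q]}$. Define $W_I=Z_I$ if $|I|=1$, and otherwise
$$W_I=\Big(Z_I,\ \big[(W_{I_0},W_{I_1}),\mathbf 1,\dots,\mathbf 1\big]\Big).$$
Let $W(Z)=W_{[N]}$, and let $\sigma'$ be its shape. Note that $W$ is monotone under $\preceq$ in each entry.

Next fix a set $J$ of $2\mu$ keys, and write $H_J=(H_\kappa)_{\kappa\in J}$. For $\zeta\in\Sigma^J$, let $B(\zeta)$ be the $q$-tuple with $T_{\zeta_\kappa}$ in each position $\kappa\in J$ and $\mathbf 0$ elsewhere. Let $\Phi_{\{i\}}(\zeta)$ be $B(\zeta)$ if $\zeta\in H_J(A_i)$, and $\mathbf 1$ otherwise. For $|I|>1$, let
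$$\Phi_I(\zeta)=\Big(B(\zeta),\ \big[\big(\Phi_{I_0}(\xi),\Phi_{I_1}(\zeta+\xi)\big)\big]_{\xi\in\Sigma^J}\Big).$$
The tree $\Phi^J=\Phi_{[N]}(0)$ has shape $\sigma'$.

Associate with $Z$ the table $L_{I,\kappa}=\{z:T_z\preceq Z_{I,\kappa}\}$. A rotation places exactly one child of the cycle in $\Phi_I(\zeta)$ opposite $(W_{I_0},W_{I_1})$, and all the others opposite $\mathbf 1$. Hence, for $|I|>1$, we have $\Phi_I(\zeta)\preceq W_I$ exactly when both of the following hold:

- $\zeta_\kappa\in L_{I,\kappa}$ for all $\kappa\in J$;
- $\Phi_{I_0}(\xi)\preceq W_{I_0}$ and $\Phi_{I_1}(\zeta+\xi)\preceq W_{I_1}$ for some $\xi$.

If $Z_{\{i\}}\ne\mathbf 1$, then $\Phi_{\{i\}}(\zeta)\preceq W_{\{i\}}$ also forces $\zeta\in H_J(A_i)$. Induction on $I$ and the linearity of $H_J$ now give
$$J\text{ accepts }L\ \Longrightarrow\ \Phi^J\preceq W(Z),\quad\text{with the converse if no entry of }Z\text{ is }\mathbf 1.\tag{1}$$

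The new ladder is defined as follows.

- $T'_z=\Phi^{J_z}$.
- $f'_1(w)=W(Z)$, where $Z_{I,\kappa}=T_{H_\kappa(w_I)}$.
- $f'_{a+1}(w)=W(Z)$, where every entry of $Z$ is $f_a(w)$, for $0<a<h$.
- $U'_b=W(Z)$, where every entry of $Z$ is $U_b$.

*Order.* Every $J$ accepts the table of $f'_1(w)$ by means of $w$, so $T'_z\preceq f'_1(w)$ by (1). The other comparisons follow from the old order and the monotonicity of $W$.

*Extraction.* Let $Y$ be trapped in the new ladder. Its leaves are partitioned into $|\sigma'|/|\sigma|$ subtrees of shape $\sigma$. If one of them is trapped in the old ladder, we recurse on it.

Otherwise, each wide subtree lies below $U_b$ for at most $|\sigma|$ indices $b$. This accounts for at most $|\sigma'|$ indices in total. We can therefore find $b$ such that $Y\preceq U'_b$ and no wide subtree lies below $U_b$.

Align $Y$ so that $Y\le U'_b$ at every leaf. Let $Z$ be the array of subtrees of $Y$ in the positions where $W$ places its entries. Then $Y\preceq W(Z)$, because $W(Z)$ is $1$ at all other leaves. Each $Z_{I,\kappa}$ lies below $U_b$ and so is not wide. Thus the table of $Z$ has list size $\ell$, and no entry of $Z$ is $\mathbf 1$, since $|\Sigma|>\ell$.

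Because $Y$ is wide, $T'_z\preceq W(Z)$ for more than $N^6\ell$ indices $z$. By (1), each of these sets $J_z$ accepts the table. Lemma 12 yields a witness.

*Size.* The step adds $3\nu+1$ to the height. It multiplies the number of leaves by at most $q(3V)^\nu=2^{O(k^2\nu^5)}$. There are fewer than $2k$ steps, and all tests can be enumerated efficiently. ∎

### 4.3 From Order to Distance

**Lemma 14.** *There is a shape $\tau$ of height $O(k^2\nu)$ with $|\tau|<2^s$, and an efficient map $w\mapsto x_w$ from witnesses to trees of shape $\tau$ with labels in $\{0,\dots,2k\}$, such that:*

1. *$d(x_w,x_{w'})\le2$ for all witnesses $w,w'$.*
2. *From any tree $y$ with $d(y,x_w)<k-1$ for some witness $w$, a witness can be computed efficiently.*

*Proof of Lemma 14.* For $j=k,k-1,\dots,1$, we define a shape $\tau_j$ and nonempty families $\mathcal X^j_0,\dots,\mathcal X^j_{2j}$ of trees of that shape. Let $\tau_k$ be a leaf, and let $\mathcal X^k_a$ contain only the leaf labeled $a$.

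For $j<k$, use the ladder of length $2j$. A member of $\mathcal X^j_a$ is obtained from any $s$-tuple of members of $\mathcal F_a$ by replacing
$$\text{each leaf labeled }1\text{ by a member of }\mathcal X^{j+1}_a,\qquad\text{each leaf labeled }0\text{ by a member of }\mathcal X^{j+1}_{a+2}.$$

Let $\tau=\tau_1$. Let $x_w$ be a member of $\mathcal X^1_1$, obtained by using $w$ for all rungs and making the other choices in any fixed way. The height bound is immediate. Also $\log|\tau|=O(\Lambda+k\log s)$, which is less than $s$ if $c_0$ is large enough.

**Closeness.** We claim that every member of $\mathcal X^j_a$ is within distance $1$ of every member of $\mathcal X^j_{a+1}$. This is clear for $j=k$. For $j<k$, align the underlying Boolean trees using the order property. The aligned bits are $(1,1)$, $(0,1)$, or $(0,0)$. The corresponding inner families have indices
$$(a,a+1),\qquad(a+2,a+1),\qquad\text{or}\qquad(a+2,a+3).$$
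These are consecutive in each case, so the claim follows by induction. Item 1 follows by passing through a member of $\mathcal X^1_0$.

**Decoding.** We mark the subtrees of $y$ of shapes $\tau_k,\dots,\tau_1$ with bits. A leaf is marked $0$ if its label is at least $k$, and $1$ otherwise.

For $j<k$, consider a subtree of shape $\tau_j$. The marks of its $\tau_{j+1}$-subtrees form a Boolean tree $Y=(Y_1,\dots,Y_s)$, where each $Y_i$ has shape $\sigma_{2j}$. If some $Y_i$ is trapped, we extract a witness and stop. Otherwise, we mark the subtree $1$ if some $Y_i$ is wide, and $0$ if none is.

Suppose that no witness is found. We show that for each $j$ there are trees $x^j_0\in\mathcal X^j_0$ and $x^j_1\in\mathcal X^j_{2j}$ such that, for $e\in\{0,1\}$,
$$x^j_e\text{ is at distance at least }k\text{ from every }\tau_j\text{-subtree of }y\text{ marked }e.\tag{2}$$
For $j=k$, take the labels $0$ and $2k$.

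Let $j<k$, and let $\ell$ be the list size of the ladder of length $2j$. If a subtree is marked $0$, an $s$-tuple $T$ of independent random lower tests satisfies $T\preceq Y$ with probability at most $(\ell/|\Sigma|)^s\le2^{-s}$. If it is marked $1$, the tuple $U=(U_b,\dots,U_b)$ with random $b$ satisfies $Y\preceq U$ with probability at most $|\sigma_{2j}|2^{-s}$.

There are at most $|\tau|/|\sigma_{2j}|$ subtrees of shape $\tau_j$, and $|\tau|<2^s$. So we can fix $T$ with $T\not\preceq Y$ for all subtrees marked $0$, and $U$ with $Y\not\preceq U$ for all subtrees marked $1$.

Build $x^j_0$ from $T$, using $x^{j+1}_0$ at every leaf labeled $1$. In any alignment with a subtree marked $0$, some such leaf faces an inner subtree marked $0$. The distance there is at least $k$ by induction.

Build $x^j_1$ from $U$, using $x^{j+1}_1\in\mathcal X^{j+1}_{2j+2}$ at every leaf labeled $0$. In any alignment with a subtree marked $1$, some such leaf faces an inner subtree marked $1$. This proves (2).

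For $j=1$, (2) says that $y$ is at distance at least $k$ from a member of $\mathcal X^1_0$ or $\mathcal X^1_2$. That member is within $1$ of every $x_w$. Hence $d(y,x_w)\ge k-1$ for all $w$, which proves item 2. ∎

### 4.4 From Trees to Trajectories

**Lemma 15.** *Let $\tau$ be a shape of height $D\ge1$, let $\rho$ be a positive integer, and let $R=3\rho(D+1)$. There is a map $\Gamma$ from trees of shape $\tau$ with integer labels in $[0,3\rho]$ to trajectories in $[-R,R]\times\{0\}$ with at most $3|\tau|(8RD)^D$ points, such that:*

1. *$F(\Gamma(x),\Gamma(x'))\le d(x,x')+1$.*
2. *Given $\tau$, $\rho$, and any trajectory $\hat{\mathbf p}$ with $F(\hat{\mathbf p},\Gamma(x))<\rho$, one can compute a tree $y$ with $d(y,x)\le\rho$.*

*Both computations take time polynomial in the sizes of the trajectories involved.*

*Proof of Lemma 15.* Identify the line with $\mathbb R$, and let $R_j=3\rho(j+1)$. A leaf labeled $v$ maps to $(0,v,0)$. At a node of height $j\ge1$, the *block* of a child $x_i$ is $\Gamma(x_i)$ followed by the *spike* $(-R_j,0)$.

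- A tuple maps to the concatenation of the blocks of its children.
- For a cycle $[x_0,\dots,x_{V-1}]$, put $P=VRD$ and $\eta_i=\max\{0,\min\{1,\,i/P,\,4-i/P\}\}$. The cycle maps to a concatenation of blocks numbered $i=1,\dots,4P-1$. Block $i$ is the block of $x_{i\bmod V}$, multiplied by $\eta_i$.

A node of height $j$ yields a trajectory in $[-R_j,R_j]$ that starts and ends at $0$. It has at most $8RD$ times as many points as its children have in total. This gives the size bound.

**Item 1.** We show by induction that the distance at height $j$ is at most $d(x,x')+j/D$. Leaves and tuples are immediate.

For a cycle, suppose that an optimal alignment pairs child $i$ with child $i+e$, where $0\le e<V$. Match block $i$ with block $i+e$ for every integer $i$, treating missing blocks as the point $0$. For matched unscaled values $v,v'$,
$$|\eta_iv-\eta_{i+e}v'|\le|v-v'|+RV/P=|v-v'|+1/D.$$
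This completes the induction.

**Item 2.** Projecting $\hat{\mathbf p}$ onto the line does not increase its distance to $\Gamma(x)$. A *padding* of $\Gamma(x)$ consists of a non-decreasing path ending at $0$, then $\Gamma(x)$, then a non-increasing path starting at $0$.

We give a recursive procedure that takes a curve $g$ on the line. Its guarantee is as follows. If $g$ and some padding $c$ of $\Gamma(x)$ can be parameterized so that $|g(t)-c(t)|\le\rho$ for all $t$, then it returns $y$ with $d(y,x)\le\rho$.

At a leaf, return $\max g$. This is correct because $\max c$ is the label.

At a node of height $j\ge1$, call a time *high* if $g(t)\ge-\rho$. A *hump* is a connected component of $\{t:g(t)>-R_j+\rho\}$ that contains a high time. The ordered list of humps is computable from $g$ alone.

For the analysis, cut the time interval at the tips of this node's spikes in $c$. Call the pieces *cells*, with cell $i$ ending at the $i$th tip. Within a cell, $c$ rises to $0$, follows a possibly scaled child, and then falls. The last cell has no child. We need two facts.

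(a) *The high times in a cell all belong to one hump.* At a high time, $c\ge-2\rho\ge-R_{j-1}$. Between two such times in a cell, $c\ge-R_{j-1}$, by the form of $c$ just described. There $g\ge-R_{j-1}-\rho>-R_j+\rho$.

(b) *Suppose that cell $i$ has an unscaled child and ends at an unscaled tip, and that it starts at an unscaled tip or at the initial time. Then it contains exactly one hump, and $c$ restricted to the closure of this hump is a padding of the child.* No hump contains an unscaled tip, since $g\le-R_j+\rho$ there. While $c$ follows the child, $g>-R_j+\rho$, and the start of the child is a high time. So this whole period lies in one hump, which is unique by (a).

For a tuple with $V$ children, (b) shows that the first $V$ humps correspond to the children in order. We recurse on their closures.

For a cycle, (b) applies to cells $P+1,\dots,3P$. By (a), at most $P$ humps precede these cells. Hence the humps numbered $P+1,\dots,P+V$ lie in $V$ consecutive cells of this range. They correspond to a rotation of the children, and we recurse on their closures. Rotations do not affect $d$, so the guarantee holds. ∎

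### 4.5 Hardness Guarantee

*Proof of Theorem 10.* Let $\rho=3\alpha+1=k-2$, so that $2k\le3\rho$. Apply Lemma 15 to the shape of Lemma 14, and let $\mathrm{Enc}(w)=\Gamma(x_w)/3$.

We have $D=O(k^2\nu)$ and $R=O(k^3\nu)$, so the number of points is $2^{O(\Lambda)}$. Each coordinate has denominator dividing three times the product of the values $P$ along a root-to-leaf path, so it has $O(\Lambda)$ bits. Let $m=2^{c_1\Lambda}$ for a large integer constant $c_1$, and pad by repeating the last point. This gives item 1 and the running times.

Item 2 holds because $F(\Gamma(x_w),\Gamma(x_{w'}))\le2+1$.

For item 3, $F(\hat{\mathbf p},\mathrm{Enc}(w))\le\alpha$ implies $F(3\hat{\mathbf p},\Gamma(x_w))<\rho$. Lemma 15 gives a tree $y$ with $d(y,x_w)\le k-2$, and Lemma 14 gives a witness. We make Dec halt within its time bound on all other inputs. ∎

*Proof of Theorem 8.* Suppose that $\mathcal A$ is such an algorithm. We may assume $\gamma<1/4$. Choose a positive integer $c$ with $(4+5/c)(1/4-\gamma)<1$.

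Generate a key pair with security parameter $\lambda$. Apply Lemma 4 to the circuit that checks a message–signature pair under the verification key, choosing $N\ge\lambda$ polynomial in $\lambda$. Apply Theorem 10 with $\alpha=(\log N)^c$. Then $\log m=O(\alpha^{4+5/c})$, so $(\log m)^{1/4-\gamma}\le\alpha$ for large $\lambda$. The quantities $m$, $n$, $e^\epsilon$, and the running time of $\mathcal A$ are all quasi-polynomial in $\lambda$.

For each $i\in[n]$, sign the message $i$, convert the signed message to a witness $w^{(i)}$, and give user $i$ the trajectory $\mathrm{Enc}(w^{(i)})$. All inputs are within distance $1$ of $\mathbf p^*=\mathrm{Enc}(w^{(1)})$. Run $\mathcal A$, apply Dec to each output trajectory, and convert the first witness found to a signed message.

This produces a valid signed message with probability at least $(1-2^{-N})/2\ge3/8$. A valid message outside $[n]$ is a forgery, so it occurs with probability at most $1/8$ for large $\lambda$. Thus, for a uniformly random $i\in[n]$, we obtain a valid signature on $i$ with probability at least $1/(4n)$.

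Now remove user $i$ from the dataset. Apply Definition 1 for each fixed choice of $i$, keys, signatures, and common string, and then average. We still obtain a valid signature on $i$ with probability at least
$$e^{-\epsilon}\Big(\frac1{4n}-\delta\Big)\ge\frac{e^{-\epsilon}}{8n}.$$
This experiment runs in quasi-polynomial time and never needs a signature on $i$. That contradicts Assumption 3. ∎

*Proof of Corollary 9.* We may assume $\gamma<1/4$. Take $n=\lceil m^{c/\gamma}\rceil$, so that the additive term is at most $n$. On inputs as in Definition 2, $\mathrm{OPT}\le n$. Hence some member of $\mathcal G$ is within $(\log m)^{1/4-\gamma}+1$ of some input, and within one more of $\mathbf p^*$. This contradicts Theorem 8 with $\gamma/2$ in place of $\gamma$. ∎

### 4.6 Robustness of the Lower Bound

**Discrete Fréchet distance.** The matchings in Lemma 15 pair vertices with vertices, and the discrete distance is at least the continuous one. So Theorem 8 also holds for the discrete Fréchet distance.

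**Small steps.** The algorithm of [9] exploits the closeness of consecutive points. Subdividing edges makes all steps in our instances at most $1$, and increases $m$ only by a logarithmic factor. For the continuous distance, small steps alone therefore do not help.

**Resampling.** Suppose that a polynomial-time rule, applied to each user separately, moved each trajectory by $O(1)$ in Fréchet distance. Suppose also that, on all inputs as in Definition 2, it produced trajectories of a common length whose $j$th points were within $O(1)$ of each other for every $j$. Pointwise averaging with Laplace noise would then have constant ratio with polynomially many users. Under Assumption 3, no such rule exists.

## 5 Conclusions

Assuming quasi-polynomially secure one-way functions, the best ratio for efficient private trajectory aggregation with polynomially many users lies between $(\log m)^{1/4-\gamma}$ and $O(\log m)$. A constant ratio is trivial without privacy, and is achievable privately in exponential time.

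We have not determined the exact exponent. We also do not know whether polynomially secure one-way functions suffice to rule out every constant ratio, because the formula in Lemma 13 has quasi-polynomial size. Finally, our instances consist of nested, nearly periodic motions. It would be useful to identify conditions on routes, weaker than synchronization, that exclude them and allow an efficient constant ratio.

## A Proof of Lemma 4

Convert the circuit to a 3-CNF formula with a variable for each input and gate, and with distinct variables in each clause. Create one coordinate for each variable and each pair of clauses containing it.

For each satisfying assignment to the variables of clause $i$, put one vector in $A_i$. On each coordinate involving clause $i$, this vector holds the value of that coordinate's variable. It is zero elsewhere. A choice of vectors sums to zero exactly when the local assignments agree on all shared variables. Finally, pad with zero coordinates and with sets $\{0\}$. ∎

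## B Proof of Lemma 5

We use the following result [11, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$, and let $h\ge2$ and $t\ge1$ be integers. For a polynomial $f$ of degree less than $N$ and $\kappa\in\mathbb F_q$, put
$$H_\kappa(f)=\big((f^{h^i}\bmod E)(\kappa)\big)_{i=0}^{t-1}.$$
Then every set $S$ of at most $h^t$ such polynomials satisfies
$$\big|\{(\kappa,H_\kappa(f)):\kappa\in\mathbb F_q,\ f\in S\}\big|\ge\big(q-(N-1)(h-1)t\big)|S|.$$

Take $h=2$ and $t=12k\nu$, and view $v\in\mathbb F_2^N$ as a vector of coefficients. Since $q$ is a power of two, squaring is $\mathbb F_2$-linear, and hence so is $H_\kappa$. Its output has $t\log q=\mu$ bits. For large $N$, the right-hand side above is at least $3q|S|/4$ whenever $|S|\le N^{12k}$.

Suppose that a set $S$ of $4\ell+1$ vectors violates item 1. At most $q\ell$ of the pairs $(\kappa,H_\kappa(v))$ with $v\in S$ fall in the lists, and at most $q|S|/2$ fall outside them. The total is less than $3q|S|/4$, a contradiction.

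For item 2, the first coordinate of $H_\kappa(v)$ is the value at $\kappa$ of a nonzero polynomial of degree less than $N\le q/2$. ∎
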